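# Disturbance-to-State Stabilization of Linear Hyperbolic Systems Can Require Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear hyperbolic PDEs which are actuated at one boundary and measured, with a bounded error, at the other. Using linear controllers, Tanwani, Prieur and Tarbouriech bound the maximum norm of the state by an exponentially decaying multiple of the initial $\mathcal H^1$-norm plus a function of the error size. They ask whether nonlinear controllers can do better. We construct a system of 31 transport equations, with constant known coefficients and specially chosen speeds, for which a nonlinear time-varying controller with infinite memory achieves this estimate. No causal linear controller achieves it, even if it is time-varying and infinite-dimensional. The speeds have to be special: under a Diophantine condition that holds for almost all speeds, some causal controller achieves the estimate if and only if a linear one does, if and only if a uniform rank condition holds. Even for fixed Diophantine speeds and bounded boundary matrices, however, the ratio of the best linear gain to the best nonlinear gain can be arbitrarily large.

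## 1 Introduction

Feedback laws for linear PDEs are almost always taken to be linear. For a known finite-dimensional plant, this costs nothing in terms of stabilizability: if any controller gives input-to-state stability with respect to measurement errors, then the plant is stabilizable and detectable, and a linear controller works too. This article shows that the principle fails for hyperbolic systems in the maximum norm.

### 1.1 System Class

Following [1], we consider

$$X_t+\Lambda X_z=0,\qquad X(0,t)=HX(1,t)+Bu(t),\qquad y(t)=X(1,t)+d(t), \tag{1}$$

where $z\in[0,1]$, $t\ge0$, $X(z,t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\Lambda=\operatorname{diag}(\lambda_i)>0$. We call the component $X_i$ a *channel*, and $T_i=1/\lambda_i$ its *transit time*. Controllers start at rest, so the compatible initial states form the space

$$\mathcal X_0=\{X^0\in\mathcal H^1((0,1);\mathbb R^n):X^0(0)=HX^0(1)\}.$$

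The objective is the disturbance-to-state stability (DSS) estimate

$$\|X(\cdot,t)\|_\infty\le c\,e^{-at}\|X^0\|_{\mathcal H^1}+\gamma(\|d_{[0,t]}\|_\infty) \tag{2}$$

for all $X^0\in\mathcal X_0$, $d\in\mathcal L^\infty_{\rm loc}$ and $t\ge0$, with $a,c>0$ and $\gamma\in\mathcal K_\infty$.

### 1.2 Motivation

In [1], estimate (2) is obtained from a first-order linear controller, under a matrix inequality and the dissipativity condition

$$\|\Theta(H+BK)\Theta^{-1}\|_2<1\quad\text{for some }K\text{ and some diagonal }\Theta>0. \tag{3}$$

That paper ends by asking how far its conditions can be relaxed, and whether nonlinear controller dynamics would help. The two questions are linked. If linear controllers were always enough, the limit of any improvement could be found by frequency-domain methods alone.

### 1.3 Literature Overview

Boundary stabilization of hyperbolic systems is surveyed in [2]. Recent work gives matrix inequalities for $\mathcal H^1$ input-to-state stabilization under filtered disturbances [3], and determines the admissible bandwidths of filtered feedback laws [4]. Rank conditions and Bézout identities for the associated difference equations appear in [5, 6, 7]. The feedback designs in these papers are linear.

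In finite dimensions, nonlinear controllers do not improve the optimal weighted sensitivity in the energy norm [8], and linear time-varying controllers do not improve the optimal peak-to-peak gain [9]. The closest result to ours is due to Stoorvogel [10], who showed that nonlinear control can strictly reduce the peak-to-peak gain. Both gains are finite there. Nonlinear control is also known to be necessary for some *families* of uncertain plants [11]. We know of no earlier example of a single linear hyperbolic or delay plant for which a finite gain requires nonlinear control.

Several ideas are borrowed from analysis. Bourgain and Brezis [12] found a linear equation with bounded solutions that cannot be selected by a bounded linear operator. Our clipping step is a causal version of one step of the algorithm of Lyubarskii and Vershynin for Kashin representations [13]. Pairs of numbers with interlaced rational approximations go back to Khintchine's singular systems [14, Ch. V] and were used by Yoccoz [15].

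### 1.4 Contribution

Theorem 1 gives a system (1), with $n=31$ and $m=6$, for which a nonlinear controller achieves (2) with linear $\gamma$ and $\mathcal H^1$-regular solutions. No linear controller achieves (2) for this system, even if decay is weakened to boundedness.

Theorem 2 characterizes, for Diophantine transit times, the systems for which any causal controller can achieve (2). For almost every $\Lambda$, this is the exact limit to which the conditions of [1] can be relaxed, and linear controllers reach it.

Theorem 3 shows that linear controllers can still lose an unbounded factor in gain, for fixed Diophantine speeds and under condition (3).

## 2 Refined Problem Formulation

### 2.1 Preliminaries

A *signal* is a locally bounded function on $\mathbb R$ that vanishes for $t<0$. We write $\|f\|_a=\operatorname{ess\,sup}_t e^{at}|f(t)|$.

A *filter* is a finite measure $\mu$ acting by convolution, and $\|\mu\|$ is its total variation. It is causal if it is supported in $[0,\infty)$. The delay by $h$ is denoted $S_h$.

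The Wiener algebra $\mathcal A(\mathbb T^l)$ consists of the functions on the torus with summable Fourier coefficients, normed by the $\ell^1$-norm of these coefficients. By Wiener's lemma, its elements without zeros are invertible.

We set $N=\|X^0\|_{\mathcal H^1}$ and $\delta=\|d\|_\infty$. The letter $C$ denotes positive constants that do not depend on $X^0$, $d$, $t$, or summation indices.

### 2.2 Controllers and Existence of Solutions

Put $x(t)=X(0,t)$ for $t>0$, and $x_i(t)=X_i^0(-t/T_i)$ for $-T_i\le t\le0$. Then $X_i(z,t)=x_i(t-T_iz)$, and (1) becomes

$$x(t)=H\operatorname{col}\big(x_i(t-T_i)\big)+Bu(t). \tag{4}$$

We write $\Delta=I-H\operatorname{diag}(S_{T_i})$ and $\Delta(s)=I-H\operatorname{diag}(e^{-sT_i})$.

**Definition 1.** A *controller* is any causal map $y\mapsto u$ between $\mathcal L^\infty_{\rm loc}$ spaces that sends $0$ to $0$. It is *linear* if this map is linear. It is *regular* if its values belong to $\mathcal H^1_{\rm loc}$ and vanish at $t=0$.

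Solving (4) in steps of length $\min T_i$ shows that every closed loop has a unique solution. For a regular controller and $X^0\in\mathcal X_0$, the function $x$ is locally $\mathcal H^1$, so $X\in\mathcal C^0(\mathbb R_+;\mathcal H^1)$, as in [1]. By causality, it suffices to prove (2) with $\delta$ in place of $\|d_{[0,t]}\|_\infty$.

Write $X=X^{\rm fr}+X^{\rm fo}$, where the *free* part has $u=0$ and the *forced* part has zero initial state. Uniqueness gives the following property for every controller.

**(P)** The closed loops with data $(X^0,d)$ and $(0,\,d+X^{\rm fr}(1,\cdot))$ have the same $y$ and $u$, and their states differ by $X^{\rm fr}$.

### 2.3 Using an Estimator for $\mathcal H^1$-regular Solutions

A controller can compute $X^{\rm fo}(1,t)$ from its own outputs up to time $t-\min T_i$. It therefore has access to

$$\tilde x:=H\big(y-X^{\rm fo}(1,\cdot)\big)=x^{\rm fr}+Hd .$$

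As in the Youla parametrization, a causal map $\tilde x\mapsto u$ fixing $0$ thus defines a controller, which is linear if the map is linear. Let $\kappa(t)=\min\{1,\max\{t,0\}\}$, and set

$$\hat x(t)=\int_0^1(\kappa\tilde x)(t-\theta e^{-t^2})\,d\theta .$$

This signal is locally Lipschitz and vanishes for $t\le0$.

**Definition 2.** A signal $f$ depending on $(X^0,d)$ is *split* if $f=f^0+f^d$, where $\|f^d\|_\infty\le C\delta$ and, for every $a>0$,

$$\|f^0\|_a\le C_aN,\qquad \|f^0-S_hf^0\|_a\le C_aNh^{1/4}\quad(0\le h\le1).$$

In particular, if $\mu$ has integral zero and support in $[0,h]$ with $h\le1$, then

$$\|\mu f^0\|_a\le C_a\|\mu\|Nh^{1/4}. \tag{5}$$

**Lemma 1.** *The signals $\kappa x^{\rm fr}-\hat x$ and $\Delta\hat x$ are split.*

The proof is in Appendix A.

## 3 A System Which Requires Nonlinear Control

### 3.1 Description of the System

Fix positive numbers $\tau_0,\dots,\tau_7$ such that

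$$\tau_0,\dots,\tau_7\text{ are linearly independent over }\mathbb Q,\qquad \tau_1<\tau_0. \tag{6}$$

With $\sigma_j=S_{\tau_j}$, define the causal filters

$$p=1+2\sigma_0+\sigma_1,\qquad D=\frac{1-\sigma_1}{2},\qquad R=\sigma_1^3+D^6,\qquad E=1-\sigma_2^2,$$

$$V=\frac{2\sigma_2-1}{2-\sigma_2},\qquad U=\frac{2\sigma_2+1}{2+\sigma_2},\qquad W=\sigma_3RV,\qquad Y=\sigma_4U,$$

$$J_3=1-\sigma_5,\qquad J_4=1+\sigma_6,\qquad J_5=1+\sigma_7 .$$

The same letters denote the functions obtained on replacing $\sigma_j$ by $\zeta_j\in\mathbb T$. On the torus, $|U|=|V|=1$ and $R=\zeta_1^3(1-|D|^6)$.

The system has the six inputs $v,u_1,\dots,u_5$. Each signal below is fed, at $z=0$, into one channel for each transit time in its row.

| Signal | Value | Transit times |
|---|---|---|
| $w$ | $v-2\sigma_0w-\sigma_1w$ | $\tau_0,\ \tau_1$ |
| $v$ | input | $2\tau_2$ |
| $u_1,u_2$ | inputs | $\tau_2$ each |
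| $u_3,u_4,u_5$ | inputs | $\tau_5,\tau_6,\tau_7$ respectively |
| $f_0$ | $Ev$ | $j\tau_1,\ 1\le j\le8$ |
| $f_1$ | $(2\sigma_2-1)u_1$ | $\tau_3+j\tau_1,\ 0\le j\le6$ |
| $f_2$ | $(2\sigma_2+1)u_2$ | $\tau_4$ |
| $g$ | $D^8f_0-(2-\sigma_2)u_1+\sigma_3Rf_1$ | $j\tau_1,\ 1\le j\le6$ |
| $r$ | $\sigma_5r+D^6g-(2+\sigma_2)u_2+\sigma_4f_2-\sum_{i=3}^5J_iu_i$ | $\tau_5$ |

Every delayed term in the middle column is the output of one of these 31 channels. Every undelayed term is an input or comes from an earlier row. The table therefore defines a system of the form (1), which we call $\Sigma_0$. From a zero initial state, it gives

$$pw=v, \tag{7a}$$

$$(1-\sigma_5)r=D^{14}Ev-D^6(2-\sigma_2)(1-W)u_1-(2+\sigma_2)(1-Y)u_2-\sum_{i=3}^5J_iu_i . \tag{7b}$$

We call the first two channels the *source* and the others the *load*. They form two diagonal blocks of $H$. With zero input, all load channels except the last are empty after a fixed time $t_0$. Hence $r^{\rm fr}$ is $\tau_5$-periodic on $[t_0,\infty)$.

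For $0<\varepsilon\le1$, the system $\Sigma_\varepsilon$ is obtained by multiplying column $i$ of $H$ by $e^{-\varepsilon T_i}$, for every load channel $i$. This leaves (7a) unchanged and replaces $\sigma_j$ by $e^{-\varepsilon\tau_j}\sigma_j$ in (7b).

Finally, let $q_1=3$ and $q_{j+1}=9^{q_j^6}$, and consider the choice

$$\tau_5=1,\qquad \tau_6=\sum_{j\text{ even}}\frac1{q_j},\qquad \tau_7=\sum_{j\text{ odd}}\frac1{q_j}. \tag{8}$$

These three numbers are rationally independent (Appendix C). So (6) holds for almost every $\tau_0,\dots,\tau_4$ with $\tau_1<\tau_0$.

### 3.2 Separation Result

**Theorem 1.** *Assume (6).*

*(a) No linear controller for $\Sigma_0$ has both of the following properties:*

- ***(B1)*** *For $d=0$ and each $X^0\in\mathcal X_0$, $\sup_t\|X(\cdot,t)\|_\infty<\infty$.*
- ***(B2)*** *There is $\gamma_0<\infty$ such that $\sup_t\|X(\cdot,t)\|_\infty\le\gamma_0\|d\|_\infty$ whenever $X^0=0$.*

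*In particular, no linear controller achieves (2).*

*(b) If (8) also holds, a regular nonlinear controller achieves (2) for $\Sigma_0$, with a linear function $\gamma$.*

For a linear controller, (2) implies (B1) and (B2) with $\gamma_0=\gamma(1)$. This gives the last sentence of (a).

**Remark 1.** The source is unstable, so $v$ has to respond to the measurement errors. To cancel the effect of $v$ on the load through $u_1$, one would have to generate $\sum_kD^8(\sigma_3R)^kEV^kv$. The weight $D^8R^k$ has norm of order $k^{-4/3}$. The input $u_2$ allows each term $EV^kv$ to be changed by an element of the range of $1-Y$. A linear change cannot bring the gain of that term below order $k^{1/3}$, whereas clipping brings it to order $k^{1/4}$. The series diverges in the first case and converges in the second. The inputs $u_3,u_4,u_5$ provide the exponential decay.

The next lemma, proved in Appendix B, contains the estimates behind these exponents. Coefficients are taken with respect to powers of $\sigma_2$.

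**Lemma 2.** *For all integers $k\ge0$:*

*(i) $\|D^qR^k\|\le C(1+k)^{-q/6}$ for $q\in\{8,14\}$, and $\|V^k\|\le C(1+k)^{1/2}$.*

*(ii) For $0\le l\le k$, the coefficients of $V^l$ of index at least $4k$ have absolute sum at most $3(64/81)^k$. For $EU^l$, this sum is at most $10(64/81)^k$.*

*(iii) Every coefficient of $EU^k$ has modulus at most $C(1+k)^{-1/2}$.*

*(iv) If $h\in\mathcal A(\mathbb T^2)$ and $h(\zeta,1/U(\zeta))=E(\zeta)V(\zeta)^k$ on $\mathbb T$, then $\|h\|_{\mathcal A}\ge k^{1/3}/C$.*

## 4 Lower Bound for Linear Controllers

Theorem 1(a) follows from the two lemmas of this section. The first uses averaging over time shifts, as in [9]. We write $\mathscr L\mu$ for the Laplace transform of $\mu$.

### 4.1 Reduction to Measures

**Lemma 3.** *Let $0\le\varepsilon\le1$, and suppose that a linear controller for $\Sigma_\varepsilon$ satisfies (B1) and (B2). Then there are complex measures $\mu_\xi$ on $[0,\infty)$, for $\xi\in\{w,v,r,u_1,\dots,u_5\}$, with $\|\mu_\xi\|\le2\gamma_0$, which satisfy the equations (7) of $\Sigma_\varepsilon$ and*

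$$\mathscr L\mu_w(s)=-1\quad\text{whenever }\operatorname{Re}s>0\text{ and }1+2e^{-s\tau_0}+e^{-s\tau_1}=0. \tag{9}$$

*Proof.* Given a continuous function $f$ on $\mathbb R$, take $X^0=0$ and

$$d(t)=(f(t-\tau_0),f(t-\tau_1),0,\dots,0).$$

Let $\mathcal T_\xi f$ be the resulting signal $\xi$, and extend $\mathcal T_\xi$ linearly to complex $f$. Since $\xi$ is a component of $x$, causality and (B2) give

$$\|\mathcal T_\xi f\|_{\mathcal L^\infty(0,t)}\le2\gamma_0\sup_{\theta\le t}|f(\theta)|.$$

For complex $f$, this follows by applying the real estimate to $\operatorname{Re}(e^{i\vartheta}f)$ for rational $\vartheta$.

Let $e_s(t)=e^{st}$, and let $\psi=\sum_jc_je_{s_j}$ be a finite sum with $\operatorname{Re}s_j>0$. Apply the last bound on $(0,t')$ to $f=\psi(\cdot-t')$, with $t'$ rational, and let $t'\downarrow t$. For almost every $t$, we obtain

$$\Big|\sum_jc_je^{-s_jt}(\mathcal T_\xi e_{s_j})(t)\Big|\le2\gamma_0\sup_{\theta\ge0}\Big|\sum_jc_je^{-s_j\theta}\Big| .$$

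Let $\operatorname{LIM}$ be a translation-invariant mean on $\mathcal L^\infty(\mathbb R_+)$, such as an ultrafilter limit of the averages over $[0,k]$. By the Hahn–Banach theorem and the Riesz theorem for $\mathcal C_0([0,\infty))$, there is a measure $\mu_\xi$ of norm at most $2\gamma_0$ with

$$\mathscr L\mu_\xi(s)=\operatorname{LIM}(e_{-s}\mathcal T_\xi e_s),\qquad \operatorname{Re}s>0 .$$

The signals $\mathcal T_\xi e_s$ satisfy (7), whose coefficients are polynomials in the delays. Translation invariance gives the corresponding identities for the transforms, and hence for the measures.

If $s$ is as in (9), then $w=e_s$ with an empty load is a free solution. The real and imaginary parts of its initial state lie in $\mathcal X_0$. By (P) and (B1), $e_s+\mathcal T_we_s$ is bounded, which gives (9). ∎

### 4.2 Nonexistence of the Measures

**Lemma 4.** *Under (6), no finite measures on $[0,\infty)$ satisfy (9) and the equations (7) of $\Sigma_0$.*

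*Proof.* Suppose that such measures exist. By (6), the points $k\cdot\tau$, $k\in\mathbb Z^8$, are distinct. Hence

$$\xi^\sharp(\zeta):=\sum_{k\in\mathbb Z^8}\mu_\xi(\{k\cdot\tau\})\,\zeta^k$$

belongs to $\mathcal A(\mathbb T^8)$. Comparing atoms shows that these functions satisfy (7) with $\zeta_j$ in place of $\sigma_j$.

*Step 1: $w^\sharp=-1$ whenever $(\zeta_0,\zeta_1)=(-1,1)$.*

For small $\beta>0$, we have $1-e^{-\beta\tau_1}\le2e^{-\beta\tau_0}\le1+e^{-\beta\tau_1}$. So there is $\alpha\in\mathbb T^2$ with

$$1+2\alpha_0e^{-\beta\tau_0}+\alpha_1e^{-\beta\tau_1}=0 .$$

Necessarily $\alpha\to(-1,1)$ as $\beta\to0$.

Fix $\eta>0$. The function $\mathscr L\mu_w$ is uniformly continuous on the closed right half-plane. Take $\beta$ so small that this function varies by at most $\eta$ over distances $2\beta$, and that $|\alpha-(-1,1)|\le\eta$.

By Hurwitz's theorem, $\alpha$ has an open neighborhood $O\subset\mathbb T^2$ such that, for each $\alpha'\in O$, the function $1+2\alpha_0'e^{-s\tau_0}+\alpha_1'e^{-s\tau_1}$ has a zero in $|s-\beta|<\beta$. Thus (9) gives

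$$|\mathscr L\mu_w(i\omega)+1|\le\eta\quad\text{whenever }(e^{-i\omega\tau_0},e^{-i\omega\tau_1})\in O .$$

For every continuous $\varphi$ on $\mathbb T^8$,

$$\lim_{\Omega\to\infty}\frac1{2\Omega}\int_{-\Omega}^{\Omega}\varphi(e^{-i\omega\tau})\,\mathscr L\mu_w(i\omega)\,d\omega=\int_{\mathbb T^8}\varphi\,w^\sharp .$$

Indeed, this holds for monomials by dominated convergence, and it extends by uniform approximation. The same formula holds with $1$ in place of both $\mathscr L\mu_w$ and $w^\sharp$. Testing with $\varphi\ge0$ supported in $O\times\mathbb T^6$ gives $|w^\sharp+1|\le\eta$ on that set. Now let $\eta\to0$.

*Step 2: Division by $v^\sharp$.*

By Step 1 and uniform continuity, we can fix $\zeta_0\ne-1$ so that $w^\sharp$ has no zero with $\zeta_1=1$. When $\zeta_1=1$, equation (7a) gives $v^\sharp=2(1+\zeta_0)w^\sharp\ne0$. Also fix $(\zeta_5,\zeta_6,\zeta_7)=(1,-1,-1)$, which removes $r,u_3,u_4,u_5$ from (7b). What remains are elements of $\mathcal A(\mathbb T^4)$ in the variables $\zeta_1,\dots,\zeta_4$.

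There is a closed arc $I$ centered at $1$ such that $v^\sharp\ne0$ for $\zeta_1\in I$. Choose a smooth $\psi(\zeta_1)\ge0$ that vanishes exactly on $I$. By Wiener's lemma,

$$h:=\frac{(2-\zeta_2)\,u_1^\sharp\,\overline{v^\sharp}}{|v^\sharp|^2+\psi}\in\mathcal A(\mathbb T^4).$$

For $\zeta_1\in I\setminus\{1\}$ and $\zeta_4=1/U(\zeta_2)$, equation (7b) becomes

$$(1-\zeta_3RV)\,h=D^8E .$$

*Step 3: Divergence.*

Expand $h=\sum_kh_k(\zeta_1,\zeta_2,\zeta_4)\zeta_3^k$, so that $\sum_k\|h_k\|_{\mathcal A}<\infty$. Since $|RV|<1$ for $\zeta_1\ne1$, the last identity gives

$$h_k(\zeta_1,\zeta_2,1/U(\zeta_2))=D^8R^k\,EV^k\qquad(k\ge0,\ \zeta_1\in I\setminus\{1\}).$$

For large $k$, choose $\zeta_1\in I$ with $|D|^6=1/k$. Then $|D^8R^k|=k^{-4/3}(1-1/k)^k$. Fixing a variable does not increase the Wiener norm, so Lemma 2(iv) gives $\|h_k\|_{\mathcal A}\ge1/(Ck)$. This contradicts summability. ∎

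## 5 Closed Loop and Stability Analysis

We now prove Theorem 1(b). Fix $a=\tau_2^{-1}\log(3/2)$. All filters of Section 3.1, and also $(2\pm\sigma_2)^{-1}$, are bounded for the norm $\|\cdot\|_a$.

### 5.1 The Clipping Operators

For $k\ge1$, let $V_k$ be the part of $V^k$ of degree less than $4k$. For a continuous signal $f$, set

$$m_kf(t)=\max_{0\le j<4k}|f(t-j\tau_2)|,\qquad \mathcal S_kf=\operatorname{sign}(V_kf)\,\big(|V_kf|-k^{1/4}m_kf\big)_+ .$$

Put $\mathcal S_0=0$, and define the causal maps

$$\mathcal P_kf=E\big(V^kf-\mathcal S_kf+Y^k\mathcal S_kf\big),\qquad \mathcal Q_kf=\sum_{l=0}^{k-1}EY^l\mathcal S_kf .$$

Thus $\mathcal P_k$ removes the peaks of $V^kf$, disperses them with the all-pass filter $Y^k$, and adds them back. By construction,

$$\mathcal P_kf+(1-Y)\mathcal Q_kf=EV^kf . \tag{10}$$

**Lemma 5.** *We have*

$$\|\mathcal P_kf\|_\infty\le C(1+k)^{1/4}\|f\|_\infty,\qquad \|\mathcal Q_kf\|_\infty\le Ck^{5/4}\|f\|_\infty .$$

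*Both maps are Lipschitz for $\|\cdot\|_a$, with constant at most $C^{k+1}$.*

*Proof.* By homogeneity, assume $\|f\|_\infty\le1$, and let $k\ge1$. Lemma 2(ii) gives $|V_k|\le4$ on $\mathbb T$. Fix $t$, and put $t_j=t-j\tau_2$.

For $\rho\in\{1,\frac12,\frac14,\dots\}$, consider the indices $0\le j<4k$ with $\rho/2<m_kf(t_j)\le\rho$. At these indices, $V_kf(t_j)$ uses only samples $f(t_l)$ with $0\le l<8k$ and $|f(t_l)|\le\rho$. Replace all other samples by zero. Parseval's identity then bounds the sum of $|V_kf(t_j)|^2$ over these indices by $128k\rho^2$.

We have $|\mathcal S_kf|\le|V_kf|^2/(k^{1/4}m_kf)$, and $\mathcal S_kf=0$ where $m_kf=0$. Summing over $\rho$ gives

$$\sum_{j=0}^{4k-1}|\mathcal S_kf(t-j\tau_2)|\le512\,k^{3/4}\quad\text{for every }t .$$

Use Lemma 2(iii) for the first $4k$ coefficients of $EU^l$, and Lemma 2(ii) for the others. This yields

$$\|EY^l\mathcal S_kf\|_\infty\le C(1+l)^{-1/2}k^{3/4},\qquad 0\le l\le k .$$

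Since also $\|V^kf-\mathcal S_kf\|_\infty\le k^{1/4}+3$, both bounds follow.

Finally, the linear filters involved have $\|\cdot\|_a$-gain at most $C^{k+1}$. The map $m_k$ has Lipschitz constant at most $e^{4ka\tau_2}$, and $(b,\lambda)\mapsto\operatorname{sign}(b)(|b|-\lambda)_+$ is 1-Lipschitz in each argument for $\lambda\ge0$. ∎

### 5.2 Averaging Filters

Condition (8) is used through the next lemma, proved in Appendix C. It says that $J_3,J_4,J_5$ generate very sharp approximations of the identity at a small cost.

**Lemma 6.** *Assume (8), and fix an integer $k_0\ge27$. There are filters $A_k$ and $K_{k,i}$, for $i=3,4,5$, which vanish for $k<k_0$ and have the following properties for $k\ge k_0$.*

*(i) $A_k$ is a probability measure on $[0,e^{-k^2}]$.*

*(ii) $A_k-A_{k-1}=\sum_{i=3}^5J_iK_{k,i}$.*

*(iii) $K_{k,i}$ is supported in $[-(2k)^{1/3},2]$, satisfies $\|K_{k,i}\|\le Ck^{-2/3}$, and maps bounded functions to Lipschitz functions.*

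*(iv) If $f$ is split, then $\|(1-A_k)f^0\|_a+\|K_{k,i}f^0\|_a\le CNe^{-k^2/8}$.*

### 5.3 Control Architecture and Closed Loop

Choose $k_0\ge27$ so that $(2k)^{1/3}\le\frac k2\min\{1,\tau_3\}$ for all $k\ge k_0$.

The first two components of $\hat x$ coincide; call them $\hat w$. Let $\tilde r$ be the last component of $\tilde x$, and put

$$F(t)=(1-|t-t_0-1|)_+\,\tilde r(t).$$

The controller is

$$
\begin{aligned}
v&=-p\hat w,\qquad v_k=(1-A_k)v,\\
u_1&=(2-\sigma_2)^{-1}\sum_{k\ge0}D^8(\sigma_3R)^k\,\mathcal P_kv_k,\\
u_2&=(2+\sigma_2)^{-1}(1-W)\sum_{k\ge0}D^{14}(\sigma_3R)^k\,\mathcal Q_kv_k,\\
u_i&=\sum_{k\ge k_0}K_{k,i}\big(D^{14}EW^kv+\sigma_5^kF\big),\qquad i=3,4,5 .
\end{aligned}\tag{11}
$$

The $k$-th term of each series carries a net delay of at least $\frac k2\min\{1,\tau_3\}$. Hence the series are causal, and they are finite on bounded time intervals. All inputs are locally Lipschitz and vanish for $t\le0$, so the controller is regular.

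By (7a), $w^{\rm fo}=-\hat w$. By (10), the terms subtracted in (7b) that contain $u_1$ and $u_2$ add up to

$$D^{14}E(1-W)\sum_{k\ge0}W^kv_k=D^{14}E\Big(v-\sum_{k\ge1}W^k(A_k-A_{k-1})v\Big).$$

By Lemma 6(ii), equation (7b) therefore reduces to

$$(1-\sigma_5)r^{\rm fo}=-\sum_{k\ge1}\sigma_5^k(A_k-A_{k-1})F .$$

The closed loop thus satisfies

$$w=w^{\rm fr}-\hat w,\qquad r=r^{\rm fr}-\sum_{k\ge0}\sigma_5^kA_kF . \tag{12}$$

### 5.4 Obtaining the DSS Estimate

We show that each of $w,v,r,u_1,\dots,u_5$ is bounded by

$$C(Ne^{-at}+\delta). \tag{13}$$

*Analyzing $w$ and $v$.* By Lemma 1, $v=-(\Delta\hat x)_1$ is split and $w$ obeys (13). The signal $F$ is also split, because its part due to $X^0$ has fixed compact support and $\mathcal H^1$-norm at most $CN$.

*Analyzing $u_1$ and $u_2$.* Put $v_k^d=(1-A_k)v^d$, and write

$$\mathcal P_kv_k=\mathcal P_kv_k^d+(\mathcal P_kv_k-\mathcal P_kv_k^d),$$

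and likewise for $\mathcal Q_k$. By Lemmas 2(i) and 5, the first parts contribute, in the maximum norm, at most

$$C\delta\sum_k\Big[(1+k)^{-\frac43+\frac14}+(1+k)^{-\frac73+\frac54}\Big]=2C\delta\sum_k(1+k)^{-13/12}.$$

By Lemmas 5 and 6(iv), the second parts contribute at most $N\sum_kC^{k+1}e^{-k^2/8}$ in the norm $\|\cdot\|_a$. Both series converge.

*Analyzing $u_3,u_4,u_5$.* The parts due to $v^0$ and $F^0$ have $\|\cdot\|_a$-norm at most $N\sum_kC^{k+1}e^{-k^2/8}$. The part due to $v^d$ is at most $C\delta\sum_{k\ge k_0}k^{-2/3-7/3+1/2}$.

The term $K_{k,i}\sigma_5^kF^d(t)$ vanishes unless $k-(2k)^{1/3}\le t-t_0\le k+4$. There are $O((1+t)^{1/3})$ such indices, and each contributes $O(\delta(1+t)^{-2/3})$.

*Analyzing $r$.* For $t\ge t_0+1$, periodicity of $r^{\rm fr}$ gives $r^{\rm fr}=\sum_k\sigma_5^kF^0$. Hence, by (12),

$$r=\sum_k\sigma_5^k(1-A_k)F^0-\sum_k\sigma_5^kA_kF^d .$$

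The first sum has $\|\cdot\|_a$-norm at most $CN$. The second has at most four nonzero terms at any time. For $t\le t_0+1$, the bound (13) follows directly from (12).

Each of the remaining signals $f_0,f_1,f_2,g$ is a finite combination of delayed inputs, plus a free part of size $CN$ that vanishes after $t_0$. So every channel obeys (13). This completes the proof of Theorem 1. ∎

## 6 Generic Speeds

Call $T=(T_1,\dots,T_n)$ *Diophantine* if there are $c_0,\nu>0$ such that

$$|k\cdot T|\ge c_0|k|^{-\nu}\quad\text{for all }k\in\mathbb Z^n\text{ with }k\cdot T\ne0 .$$

This holds for almost every $T$, for commensurate transit times, and, by Liouville's inequality, for algebraic ones.

### 6.1 Characterization of Stabilizable Systems

Consider the uniform rank condition

$$\inf\big\{|\ell^*\Delta(s)|+|\ell^*B|:\ \operatorname{Re}s\ge0,\ \ell\in\mathbb C^n,\ |\ell|=1\big\}>0 . \tag{14}$$

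**Theorem 2.** *For every $\Lambda$, condition (14) implies that a regular linear controller achieves (2). Conversely, if $T$ is Diophantine and some controller achieves (2), then (14) holds.*

**Remark 2.** The first statement is the classical Bézout argument combined with Lemma 1, and its controller is time-varying. The proof of the converse uses the Diophantine condition only to bound the derivative of the initial state. If $\|X^0\|_{\mathcal H^1}$ is replaced by $\|X^0\|_\infty$ in (2), the same proof shows that (14) is necessary for every $\Lambda$. The two different norms in the estimate of [1] are therefore essential to Theorem 1(b).

*Proof of Theorem 2.* By Kronecker's theorem, the closure of $\{e^{-i\omega T}:\omega\in\mathbb R\}$ is the group

$$\mathbb G=\{\chi\in\mathbb T^n:\chi^k=1\text{ whenever }k\cdot T=0\}.$$

Put $\Delta_\chi(s)=I-H\operatorname{diag}(\chi_ie^{-sT_i})$. By compactness, (14) says that $[\Delta_\chi(\beta),B]$ has rank $n$ for all $\chi\in\mathbb G$ and $\beta\ge0$.

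*Sufficiency.* The rank remains $n$ for $\beta\ge-a$, for some $a>0$. Consider the Banach algebra of discrete measures on $\{k\cdot T:k\in\mathbb Z^n\}\cap[0,\infty)$, with norm $\int e^{a\theta}d|\mu|(\theta)$. Its characters are the mass at $0$ and the maps $S_{k\cdot T}\mapsto\chi^ke^{-\beta k\cdot T}$ with $\chi\in\mathbb G$ and $\beta\ge-a$ [16].

No character annihilates all maximal minors of $[\Delta,B]$, so these minors generate the unit ideal. Cramer's rule gives matrices $P,Q$ over the algebra with $\Delta P+BQ=I$, and we may take them real. The control $u=-Q\Delta\hat x$ then yields

$$x=(x^{\rm fr}-\hat x)+P\Delta\hat x ,$$

and Lemma 1 gives (2).

*Necessity.* Suppose that (2) holds, and that $\ell^*\Delta_\chi(\beta)=0$ and $\ell^*B=0$ with $|\ell|=1$, $\chi\in\mathbb G$ and $\beta\ge0$. Constants below do not depend on the small parameter $\eta$.

*Step 1: There is $\omega$ with $|e^{-i\omega T}-\chi|\le\eta$ and $|\omega|\le\eta^{-C}$.*

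For a large integer $M$, consider

$$\prod_{i=1}^n\Big|\frac{1+\bar\chi_i\zeta_i}{2}\Big|^{2M}=\sum_kb_k\bar\chi^k\zeta^k .$$

The $b_k$ are nonnegative, sum to $1$, and satisfy $b_0\ge(2M+1)^{-n}$. Put $\zeta=e^{-i\omega T}$ and average over $0\le\omega\le M^{n+\nu+1}$. The terms with $k\cdot T=0$ contribute at least $b_0$, and the others contribute $O(M^{-n-1})$. The product is at most $\exp(-M|\zeta-\chi|^2/4)$. So some $\omega$ in this range satisfies $|\zeta-\chi|^2\le CM^{-1}\log M$. Take $M=\lceil\eta^{-3}\rceil$.

*Step 2: An almost uncontrollable quantity.*

Let $s_0=\beta+i\omega$, so that $|\ell^*\Delta(s_0)|\le C\eta$. Along any solution, define

$$\Phi(t)=\ell^*H\operatorname{col}\Big(\int_{t-T_i}^te^{s_0(t-T_i-\theta)}x_i(\theta)\,d\theta\Big).$$

By (4), whatever the control,

$$\dot\Phi=s_0\Phi-\ell^*\Delta(s_0)x,\qquad |\Phi(t)|\le C\|X(\cdot,t)\|_\infty . \tag{15}$$

*Step 3: A free solution that excites $\Phi$.*

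Let $q$ be the order of the zero of $\det\Delta_\chi$ at $\beta$. Near $\beta$, we have $\det\Delta(s+i\omega)=\det\Delta_\chi(s)+O(\eta)$. Hence there is a fixed $\rho>0$ such that

$$\|\Delta(s)^{-1}\|\le C|s-s_0|^{-q}\quad\text{for }\eta^{1/(2q)}\le|s-s_0|\le\rho .$$

The function

$$t\mapsto\frac1{2\pi i}\oint_{|s-s_0|=\rho}e^{st}\Delta(s)^{-1}\ell\,ds$$

is a free solution on all of $\mathbb R$. For this solution,

$$\Phi(0)=\frac1{2\pi i}\oint\ell^*\frac{\Delta(s)-\Delta(s_0)}{s-s_0}\Delta(s)^{-1}\ell\,ds=1+O(\eta).$$

Let $x^\circ$ be its real or imaginary part, chosen so that $|\Phi(0)|\ge1/3$. Put $L=\log^2(1/\eta)$. Shrinking the contour to radius $\rho/(1+|t|)$ gives, for $|t|\le2L$,

$$|x^\circ(t)|+(1+|\omega|)^{-1}|\dot x^\circ(t)|\le C(1+|t|)^qe^{\beta t}.$$

*Step 4: Contradiction.*

If $\beta=0$, start from the state of $L^{-q}x^\circ$ at time $0$, with $d=0$. The free solution is bounded by $C$ on $[0,L]$. By (P) and (2), the closed-loop state is bounded there by $C+\gamma(C)$. So (15) gives $|\Phi(L)|\ge L^{-q}/3-CL\eta$. But (2) gives $|\Phi(L)|\le Ce^{-aL}\eta^{-C}$. These bounds are incompatible for small $\eta$.

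If $\beta>0$, start from the state of $x^\circ$ at time $-L$. Its $\mathcal H^1$-norm is at most $1$ for small $\eta$. Let $d=-X^{\rm fr}(1,\cdot)$ on $[0,L]$ and $d=0$ afterwards, so that $\|d\|_\infty\le C$. Then $y$ and $u$ vanish on $[0,L]$, and $|\Phi(L)|\ge1/3$. By (2), the state is bounded for all time, uniformly in $\eta$. Hence (15) gives $\frac d{dt}|\Phi|\ge\beta|\Phi|-C\eta$. For small $\eta$, this makes $\Phi$ unbounded, a contradiction. ∎

### 6.2 Loss of Gain under Linear Control

Let $\gamma_{\rm lin}(\varepsilon)$ be the infimum of $\gamma(1)$ over all linear controllers that achieve (2) for $\Sigma_\varepsilon$, with any $a,c>0$.

**Theorem 3.** *Fix any $\tau_0,\dots,\tau_7$ satisfying (6). For $0<\varepsilon\le1$, the system $\Sigma_\varepsilon$ satisfies (3), and $\gamma_{\rm lin}(\varepsilon)$ is finite. A regular nonlinear controller gives*

$$\|X(\cdot,t)\|_\infty\le Ce^{-\varepsilon t}\|X^0\|_{\mathcal H^1}+C\|d_{[0,t]}\|_\infty$$

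*with $C$ independent of $\varepsilon$, whereas $\gamma_{\rm lin}(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

For example, the $\tau_j$ may be square roots of distinct primes, with $\tau_1<\tau_0$. The transit times are then Diophantine.

*Proof.* Let $K$ be the static law $v=2X_1(1,t)+X_2(1,t)$, $u_1=\dots=u_5=0$. In the order of the table, $H+BK$ is lower triangular, and its only nonzero diagonal entry is $e^{-\varepsilon\tau_5}$. A diagonal scaling gives (3). The load is exponentially stable, so the linear law $v=-p\hat w$, $u_1=\dots=u_5=0$ achieves (2).

Let $\mathcal N:v\mapsto(u_1,u_2)$ be defined by (11), with every $v_k$ replaced by $v$. By Lemmas 2 and 5, this causal map has finite gain in the maximum norm. By (10), it makes the right side of (7b) vanish when $u_3=u_4=u_5=0$. Use the controller

$$v=-p\hat w,\qquad (u_1,u_2)(t)=e^{-\varepsilon t}\mathcal N(e^{\varepsilon\,\cdot}v)(t),\qquad u_3=u_4=u_5=0 .$$

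Multiplication by $e^{\varepsilon t}$ turns solutions of the damped load into solutions of the undamped one. Therefore $r^{\rm fo}=0$, and the free state of the load is at most $CNe^{-\varepsilon t}$. The source does not depend on $\varepsilon$, so Lemma 1 bounds $w$ and $v$ uniformly. Moreover,

$$|(u_1,u_2)(t)|\le C\sup_{\theta\le t}e^{-\varepsilon(t-\theta)}|v(\theta)|\le C(Ne^{-\varepsilon t}+\delta).$$

This proves the estimate.

Suppose now that $\gamma_{\rm lin}(\varepsilon)$ stays bounded along a sequence $\varepsilon\to0$. Lemma 3 gives uniformly bounded measures, and a subsequence converges weak-$*$. Their Laplace transforms then converge pointwise on $\operatorname{Re}s>0$. The limits satisfy (9) and the equations (7) of $\Sigma_0$, contrary to Lemma 4. ∎

## 7 Conclusions

Nonlinear controllers strictly enlarge the class of linear hyperbolic systems for which the DSS estimate can be achieved. The additional systems have speeds in a set of measure zero. For Diophantine speeds, the class is described exactly by (14), but the loss of gain caused by linear control can be unbounded already for $n=31$.

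The controller (11) is meant as an existence proof. It is time-varying, has infinite memory, and uses the exact transit times. We have not determined the smallest $n$ for which the separation occurs, the rate of divergence in Theorem 3, or whether a finite-dimensional nonlinear controller can produce such a separation.

## Appendix A: Proof of Lemma 1

Put $\xi=\kappa x^{\rm fr}$. Solving (4) by steps gives $\|\xi\|_{\mathcal H^1(-\infty,t)}\le CNe^{Ct}$. Hence

$$|\xi(t)-\xi(t-h)|\le CNe^{Ct}h^{1/2}\qquad(t,h\ge0).$$

Write $f=\xi-\hat x=f^0+f^d$, separating the parts due to $X^0$ and to $d$. Then $\|f^d\|_\infty\le C\delta$ and $|f^0(t)|\le CNe^{Ct-t^2/2}$.

The map $t\mapsto t-\theta e^{-t^2}$ is 2-Lipschitz, so $f^0$ satisfies the same Hölder bound as $\xi$. For $h\le1$, the geometric mean of the two bounds gives

$$|f^0(t)-f^0(t-h)|\le CNe^{Ct-t^2/4}h^{1/4}.$$

So $f$ is split. Finally, $\Delta\hat x=\Delta\xi-\Delta f$, where $\Delta\xi$ is supported in $[0,1+\max T_i]$ and has $\mathcal H^1$-norm at most $CN$. ∎

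## Appendix B: Proof of Lemma 2

We may assume $k\ge1$. We use van der Corput's lemma [17, Ch. VIII]: if $\phi$ is real and smooth and $|\phi^{(j)}|\ge\lambda$ on an interval $I$, with $j\in\{2,3\}$, then

$$\Big|\int_Ie^{i\phi}\psi\Big|\le C\lambda^{-1/j}\Big(\sup_I|\psi|+\int_I|\psi'|\Big).$$

Write $V(e^{i\theta})=e^{i\phi_V(\theta)}$ and $U(e^{i\theta})=e^{i\phi_U(\theta)}$. Then

$$\phi_V'=\frac3{5-4\cos\theta},\qquad \phi_U'=\frac3{5+4\cos\theta}.$$

*Part (ii).* On $|\zeta|=3/2$, we have $|U|,|V|\le4$ and $|E|\le13/4$. Cauchy's estimate bounds the $j$-th coefficient of $V^l$ by $4^k(2/3)^j$, and that of $EU^l$ by $13/4$ times this. Sum over $j\ge4k$.

*Part (i).* Parseval's identity, the Cauchy–Schwarz inequality and (ii) give $\|V^k\|\le2\sqrt k+3$.

Up to a sign and a monomial factor, $D^qR^k$ equals $\psi(\theta)=\sin^q(\theta/2)\,(1-\sin^6(\theta/2))^k$. Using $1-x\le e^{-x}$ and rescaling $\theta$ by $k^{-1/6}$, we get

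$$\|\psi\|_{\mathcal L^2}\le Ck^{-q/6-1/12},\qquad \|\psi'\|_{\mathcal L^2}\le Ck^{-q/6+1/12}.$$

Splitting the Fourier series at index $M=k^{1/6}$ gives

$$\|\psi\|_{\mathcal A}\le C\big(M^{1/2}\|\psi\|_{\mathcal L^2}+M^{-1/2}\|\psi'\|_{\mathcal L^2}\big)\le Ck^{-q/6}.$$

*Part (iii).* We have $|\phi_U''|\ge\frac{12}{81}|\sin\theta|$ and $|E|=2|\sin\theta|$. The factor $E$ thus damps the inflection points of the phase, as in [18]. The set $2^{-l-1}\le|\sin\theta|\le2^{-l}$ consists of at most four arcs. On each of them, the supremum and the variation of $E$ are $O(2^{-l})$. Its contribution to any Fourier coefficient of $EU^k$ is therefore $O(2^{-l}(k2^{-l})^{-1/2})$. Sum over $l\ge0$.

*Part (iv).* At $\theta=\pi/2$,

$$\phi_U''=-\phi_V''=\tfrac{12}{25},\qquad \phi_U'''=\phi_V'''=\tfrac{96}{125},\qquad E=2 .$$

Fix a closed interval $I$ around $\pi/2$ on which these derivatives keep their signs and $\operatorname{Re}E\ge1$. For integers $j,l$, consider the phase $j\theta-l\phi_U-k\phi_V$ on $I$. If $l\le0$, its second derivative has modulus at least $k/C$. If $l\ge0$, its third derivative does. Therefore

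$$\Big|\int_Ie^{ij\theta}U^{-l}V^{-k}\,d\theta\Big|\le Ck^{-1/3}\quad\text{for all }j,l .$$

Expanding $h$ in monomials gives

$$|I|\le\Big|\int_Ih(e^{i\theta},1/U)\,V^{-k}\,d\theta\Big|\le Ck^{-1/3}\|h\|_{\mathcal A}. \qquad ∎$$

## Appendix C: Proof of Lemma 6

Each $q_j$ is odd and divides $q_{j+1}$.

We first check that $1,\tau_6,\tau_7$ are rationally independent. Suppose that $\sum_ic_i/q_i$ is an integer, where the integer $c_i$ depends only on the parity of $i$. Then $q_j\sum_{i>j}c_i/q_i$ is an integer tending to $0$, so the tails vanish for large $j$. Subtracting consecutive tails shows that all $c_i$ are zero.

*Step 1: Elementary averaging filters.*

For an integer $l\ge27$, choose $j$ with $q_j^3\le l<q_{j+1}^3$. Let $\tau$ be whichever of $\tau_6,\tau_7$ contains the term $1/q_j$, and let $\sigma=S_\tau$. Then $q_j\tau=b+h$, where $b$ is an integer in $[0,q_j]$ and

$$0<h\le2q_j/q_{j+2}\le\tfrac12e^{-l^2}.$$

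Let $M_l$ be the uniform probability measure on $[0,\frac12e^{-l^2}]$, and put $G_l=\frac12M_l(1+S_h)$. This is a probability measure on $[0,e^{-l^2}]$. Since $q_j$ is odd,

$$1+S_h=\sigma_5^{-b}\Big[(1+\sigma)\sum_{i=0}^{q_j-1}(-\sigma)^i-(1-\sigma_5)\sum_{i=0}^{b-1}\sigma_5^i\Big].$$

Hence $G_l=\sum_{i=3}^5J_iZ_{l,i}$, where each $Z_{l,i}$ contains the factor $M_l$, has norm at most $l^{1/3}$, and is supported in $[-l^{1/3},1]$.

*Step 2: Slowly varying averages.*

For $k\ge k_0$, put $A_k=k^{-1}\sum_{l=k}^{2k-1}G_l$, which gives (i). For $k>k_0$,

$$A_k-A_{k-1}=\sum_{l=k-1}^{2k-1}c_{k,l}G_l,\qquad \sum_lc_{k,l}=0,\qquad \sum_l|c_{k,l}|=4/k .$$

Define

$$K_{k,i}=(1-G_k)\sum_lc_{k,l}Z_{l,i}+(A_k-A_{k-1})Z_{k,i}.$$

Properties (ii) and (iii) follow from Step 1. The Lipschitz property holds because every term contains a moving average $M_l$.

The filters $1-A_k$, $1-G_k$ and $A_k-A_{k-1}$ have integral zero and are supported in $[0,e^{-(k-1)^2}]$. So (5) gives (iv).

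For the single index $k=k_0$, take $K_{k_0,i}=k_0^{-1}\sum_{l=k_0}^{2k_0-1}Z_{l,i}$ and enlarge the constants. ∎
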